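# Network inference for small-noise SDEs with arbitrary initial values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ repeated measurements of a $p$-node network stochastic differential equation with noise level $\epsilon$ and an unknown Lipschitz nuisance drift of size $\delta=\epsilon^\alpha$. Existing theory identifies the interactions from the variability of the initial values. We ask whether the vanishing noise can identify them instead, even when it is much smaller than the nuisance.

For nondegenerate noise, it can. With no covariance or mixing condition on the initial values, the minimax rate for networks of bounded in-degree is
$$
\min\Big\{1,\ \delta+\sqrt{\frac{\log p}{n}}+\frac{\delta^2}{n\epsilon^2}\Big\}.
$$
In particular, order $\epsilon^{-2(1-\alpha)}+\log p$ measurements are necessary and sufficient to recover a graph with edges of fixed strength. The estimator uses the reconstructed driving noise as an instrumental variable. It allows adapted volatility, and its error grows only polynomially with the in-degree. The lower bound conceals an edge by interpolating Gaussian inputs on a set of initial values without short alternating cycles.

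## 1. Introduction

Networks of oscillators, neurons or agents are often observed close to a synchronized state. Repeating such an experiment produces many trajectories, but the nodes move together in each of them, and the deterministic motion may say nothing about which node drives which. The remaining evidence of an edge is the small random fluctuation that it transmits.

Network stochastic differential equations (N-SDEs) describe such systems in continuous time [2]. Iafrate, Yoshida and Iacus [1] recently studied the small-noise model
$$
dX^i_t=\sum_{j\in N_i}\Big(\underbrace{\theta^{ij}\psi^{ij}(X^i_t,X^j_t)}_{\text{interaction}}+\underbrace{\delta\,V^{ij}(t,X^i_t,X^j_t)}_{\text{nuisance}}\Big)dt+\epsilon\sigma^i_t\,dW^i_t,\qquad i=1,\dots,p,
$$
with known features $\psi^{ij}$, unknown functions $V^{ij}$ and $\delta=\epsilon^\alpha$. They fit a deterministic system to $n$ repeated measurements. Their Condition (L) bounds the covariance of the features at the initial values from below by a multiple of $\epsilon^\beta$. Under (L) and a mixing condition, they obtain rates $\epsilon^\gamma$ in a range where $4\gamma+2\beta<\alpha\wedge1$. Their graph recovery theorem needs $n\gg p^6$. They also suggest that, without repetition, some restriction on the initial values may be unavoidable.

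We ask whether such a restriction is needed once measurements are repeated, and how many repetitions it costs to remove it. The question is delicate for $\alpha<1$. An edge then transmits fluctuations of order $\epsilon$, while the unknown drift is of larger order and varies arbitrarily in time.

Our first result, Theorem 3.6, is a non-asymptotic error bound of order
$$
r_*=\delta+\sqrt{\frac{\log p}{n}}+\frac{\delta^2}{n\epsilon^2}.\tag{1.1}
$$
The graph is unknown, and the initial values may be deterministic, synchronized or arbitrarily dependent. The constant is polynomial in the in-degree and free of the out-degree, whereas the bounds in [1] are exponential in the in-degree.

The last term of (1.1) has a simple interpretation. With $n$ runs, a Lipschitz function of two variables can be resolved at scale $n^{-1/2}$. An unresolved drift of size $\delta/\sqrt n$ therefore remains at both ends of an edge. The product of these two drifts competes with the covariance $\epsilon^2$ carried by the edge. The obstacle to a proof is that the nuisance must be removed by comparing runs in nearby states, and those states depend on the noise that we want to use as an instrument. We handle this by splitting the noise into two independent parts.

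Our second result, Theorem 4.3, shows that (1.1) is optimal up to a constant factor. It applies to consensus, Kuramoto, Ornstein–Uhlenbeck and $\tanh$ networks, among others. For a fixed nuisance size, less noise thus makes the problem harder. The two results also determine the number of runs needed for graph recovery at every edge strength.

Several bodies of work are related. Classical small-noise inference draws identifiability from the limiting ODE [3, 4]. Results for multiple trajectories use random initial states [5] or coercivity conditions [6], and [7] describes what a poorly excited linear system reveals. Bento, Ibrahimi and Montanari [8] learn sparse linear SDEs from their noise in time of order $\log p$, without a nuisance drift. Instrumental variables for stochastic processes appear in [9, 10], where the instruments are observed coordinates. Products of nuisance errors are familiar from partially linear models [11, 12, 13]. The closest static analogue of the last term in (1.1) is the effect of an unknown mean on variance estimation under a fixed design [14]. To our knowledge, neither consistency nor a minimax rate was known for the present model with degenerate initial values. Borrowed techniques are credited where they are used.

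Section 2 describes the model. Section 3 constructs the estimator and bounds its error. Section 4 treats optimality and graph recovery. Section 5 contains the proofs.

## 2. Network SDE model

Write $[p]=\{1,\dots,p\}$, and let $p\ge2$ and $\epsilon,\delta\in(0,1]$. On a stochastic basis $(\Omega,\mathcal F,\mathbb F,P)$ we observe, for $t\in[0,T]$, $m\in[n]$ and $i\in[p]$,
$$
dX^{m,i}_t=b^i(t,X^m_t)\,dt+\epsilon\sigma^{m,i}_t\,dW^{m,i}_t,
\qquad
b^i(t,z)=\sum_{j\in N_i}\big\{\theta^{ij}\psi^{ij}(z_i,z_j)+\delta V^{ij}(t,z_i,z_j)\big\}.\tag{2.1}
$$
The $W^{m,i}$ are independent $\mathbb F$-Wiener processes. The unknown parent set $N_i$ lies in a known candidate set $\mathcal E_i\subset[p]$, typically $[p]$ or $[p]\setminus\{i\}$. We set $\theta^{ij}=0$ for $j\notin N_i$ and write $\theta^i$ for the $i$th row. With $|\cdot|$ the Euclidean norm, the loss is
$$
\rho(\theta,\theta')=\max_i|\theta^i-\theta'^{\,i}|.
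$$
It dominates the averaged metric of [1].

We make the following assumptions, with constants $k\ge1$, $L\ge1$ and $\kappa\in(0,1]$.

**(A1)** $|N_i|\le k$ and $|\theta^{ij}|\le1$. The initial values $X_0^{m,i}$ are $\mathcal F_0$-measurable and lie in $[0,1]$.

**(A2)** The $V^{ij}$ are continuous. The functions $\psi^{ij}$, $\partial_1\psi^{ij}$, $\partial_2\psi^{ij}$ and $V^{ij}(t,\cdot)$ are $L$-Lipschitz for the maximum norm on $\mathbb R^2$. Also $|\psi^{ij}(0)|\vee|V^{ij}(t,0)|\le L$.

**(A3)** The volatilities are progressively measurable, and $\kappa\le(\sigma_t^{m,i})^2\le1$.

**(D)** Almost surely, for all $i\in[p]$ and $j\in\mathcal E_i$,
$$
\frac1n\sum_{m=1}^n\Big(\frac{\partial}{\partial z_j}\psi^{ij}(z_i,z_j)\Big|_{z=X_0^m}\Big)^2\ge\kappa .
$$

Condition (D) says that an edge responds to its source. It does not ask the initial values to vary.

**Example 2.1.** Condition (D) holds for *all* initial values in $[0,1]$ if $\psi^{ij}(z,z')$ is $z'-z$ or $\sin(z'-z)$ and $\mathcal E_i=[p]\setminus\{i\}$. The same is true if $\psi^{ij}(z,z')$ is $z'$ or $\tanh z'$ and $\mathcal E_i=[p]$.

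**Example 2.2.** Take $\psi^{ij}(z,z')=\sin(z'-z)$, and start all nodes of each run at a common value. Without noise and nuisance, the solution is constant for every $\theta$. The minimum-distance criterion of [1] then does not depend on $\theta$, for any $n$. The example also shows that a lower bound on the volatility is needed.

## 3. Error bound for an instrumental estimator

Fix $x\ge\log p$ and a number
$$
r\ge\delta+\sqrt{x/n}+\delta^2/(n\epsilon^2).\tag{3.1}
$$
The letter $C$ denotes quantities of the form $C_0k^{b_0}$, where $C_0$ depends only on $(L,\kappa,T)$ and $b_0$ is an absolute constant. Its value may change from line to line. A statement holds *with high probability* (w.h.p.) if it fails with $P$-probability at most $Ce^{-x}$.

We use only a time window $[0,a]$, with $a\le T\wedge(12Lk)^{-1}$. Its length is fixed in Lemma 3.4, and until then the constants do not depend on $a$. We assume $r\le a$, since the final bound is otherwise trivial.

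Dropping the index $m$ gives a vector in $\mathbb R^n$, as in $X_t^i=(X_t^{m,i})_m$. Scalar functions act coordinatewise, $\circ$ is the coordinatewise product, and $\|f\|^2=\int_0^a|f_t|^2dt$.

### 3.1 Splitting the noise

Set
$$
h=\max\Big\{\sqrt{\frac{72k}{an}},\ \frac{\epsilon}{\sqrt r}\Big\},\qquad \lambda=\frac\epsilon h\le\sqrt r,\qquad \chi=(1-\lambda^2\sigma^2)^{1/2}.
$$
Generate independent auxiliary Wiener processes $B^{m,i}$ and include them in $\mathbb F$. In each coordinate $(m,i)$, define
$$
Y=X+h\int\chi\,dB,\qquad X^\circ=X-\epsilon\lambda\int\frac{\sigma^2}{\chi}\,dB .
$$
Both processes are observable, because the quadratic variation of $X$ determines $\sigma^2$. By Lévy's theorem,
$$
dU=\lambda\sigma\,dW+\chi\,dB,\qquad dZ=\chi\,dW-\lambda\sigma\,dB
$$
define independent Wiener processes. In terms of them,
$$
dY=b\,dt+h\,dU,\qquad dX^\circ=b\,dt+\epsilon\,dM,\qquad M=\int\frac\sigma\chi\,dZ.\tag{3.2}
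$$
The coordinates of $M$ are orthogonal, with bracket densities in $[\kappa,2]$. We use $Y$ to group the runs and $X^\circ$ to estimate. This is a continuous-time version of data fission [16].

Let $\bar X$ solve (2.1) with the same drift and initial values but without noise. It is $\mathcal F_0$-measurable. Put $\zeta=(X-\bar X)/\epsilon$ and $\varphi(z)=|z|\wedge z^2$ for $z\in\mathbb R$.

**Lemma 3.1.** *For $t\le a$ we have $|\bar X^{m,i}_t-X_0^{m,i}|\le6Lka\le1$. There is an event $\Omega_0$ of high probability on which, for all $i$ and $t\le a$,*
$$
|\zeta^i_t|+h^{-1}|Y^i_t-\bar X^i_t|\le C\sqrt{an},\qquad
|\zeta^i_t-M^i_t|+|\varphi(\zeta^i_t)|\le Ca^{1/4}\sqrt{an}.
$$

The proof is in Section 5.3. The process $Y$ still depends on $Z$ through its drift. The next lemma removes this dependence at a controlled cost, in the spirit of [17].

**Lemma 3.2.** *Let $a\le1/C$, and let $I\subset[p]$ have at most $9k^2$ elements. There are a probability $Q\sim P$, a filtration $\mathbb G=(\mathcal G_t)\supset\mathbb F$ and a number $y\in[k,Cnr]$ such that:*

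1. *the paths $(Y^l_t)_{t\le a}$, $l\in I$, are $\mathcal G_0$-measurable;*
2. *$M$ is a $(Q,\mathbb G)$-martingale with unchanged brackets;*
3. *if $Q(A\cap\Omega_0)\le Ce^{-y}$, then the complement of $A$ holds w.h.p.*

The proof is in Section 5.4.

### 3.2 Nuisance and identifiability

Let $S\subset\mathcal E_i$ with $|S|\le2k$. Let $\pi$ round a real number to the nearest point of $h\mathbb Z\cap[-1,2]$. Define $\Pi_t=\Pi_t^{i,S}$ as the orthogonal projection of $\mathbb R^n$ with kernel
$$
\Big\{\sum_{j\in S}f_j\big(\pi(Y^i_t),\pi(Y^j_t)\big):\ f_j:\mathbb R^2\to\mathbb R\text{ arbitrary}\Big\}.
$$
Since $n\ge x/a^2\ge8k/a$,
$$
\dim\ker\Pi_t\le2k(3/h+1)^2\le an.\tag{3.3}
$$

Let $\Phi_t$ be the $n\times|S|$ matrix with columns $\psi^{ij}(X^i_t,X^j_t)$, and let $v_t=\sum_{j\in N_i}V^{ij}(t,X^i_t,X^j_t)$. For $\Delta\in\mathbb R^S$, put
$$
g_t(\Delta)=\epsilon^{-1}\Pi_t\Phi_t\Delta,\qquad q_t=\epsilon^{-1}\delta\,\Pi_tv_t .
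$$
We write $\bar\Phi,\bar v,\bar g,\bar q$ for the same quantities with $\bar X$ in place of $X$ and with $\Pi_t$ unchanged. For $l\in S^+=S\cup\{i\}$, let $J_l$ be the $n\times|S|$ matrix with entries
$$
(J_l)_{mj}=\frac{\partial}{\partial z_l}\psi^{ij}(z_i,z_j)\Big|_{z=X_0^m}.
$$

**Lemma 3.3.** *On $\Omega_0$, for all $\Delta$ and $t\le a$, we have $|g_t(\Delta)-\bar g_t(\Delta)|\le C\sqrt{an}\,|\Delta|$ and*
$$
g_t(\Delta)=\bar g_t(\Delta)+\sum_{l\in S^+}\Pi_t\big((J_l\Delta)\circ M^l_t\big)+e_t(\Delta),\qquad |e_t(\Delta)|\le Ca^{1/4}\sqrt{an}\,|\Delta|.\tag{3.4}
$$
*If $S\supset N_i$, then also $\|q\|^2+\|\bar q\|^2\le Cnr$ and $\|q-\bar q\|\le Cr\sqrt n$ on $\Omega_0$.*

The proof is in Section 5.5.

A *configuration* at node $i$ consists of a set $S_i=S$ as above and of sets $S_l\subset\mathcal E_l$ with $|S_l|\le2k$, for $l\in S\setminus\{i\}$. It is *valid* if $S_l\supset N_l$ for every $l\in S^+$. For each configuration we apply Lemma 3.2 with $I=\bigcup_{l\in S^+}(S_l\cup\{l\})$. Define the ideal instruments and the associated linear map by
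$$
\xi^l=\int_0^{a/2}\Pi_t^{l,S_l}\,dM^l_t,\qquad \mathcal Tz=\sum_{l\in S^+}J_l^\top(z\circ\xi^l)\quad(z\in\mathbb R^n).
$$
The following lemma takes the place of Condition (L).

**Lemma 3.4.** *One can choose $a\ge1/C$ so that the following statements hold w.h.p., for each fixed configuration and each fixed $\mathcal G_0$-measurable subspace $E\subset\mathbb R^n$ of dimension at most $2k$.*

1. *$\max_l|\xi^l|\le C\sqrt n$, and $|\mathcal Tz|\le C\sqrt{nr}\,|z|$ for all $z\in E$.*
2. *$\big|\mathcal T\int_{a/2}^ag_t(\Delta)\,dt\big|\ge C^{-1}n|\Delta|-C\sqrt{nr}\,\|g(\Delta)\|$ for all $\Delta$.*
3. *$\|g(\Delta)\|\ge C^{-1}\sqrt n\,|\Delta|$ for all $\Delta$.*

The proof is in Section 5.6. From now on $a$ has this value, and powers of $a$ are absorbed into $C$.

### 3.3 Estimation of the interactions

For each pair $(i,S)$, define a preliminary estimator and a residual process:
$$
\tilde\theta^{i,S}\in\operatorname*{arg\,min}_{\vartheta\in[-1,1]^S}\Big\{\|\Pi\Phi\vartheta\|^2-2\int_0^a\Pi_t\Phi_t\vartheta\cdot dX^{\circ,i}_t\Big\},
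$$
$$
R_t^{i,S}(\vartheta)=\frac1\epsilon\int_0^t\Pi_s\big(dX_s^{\circ,i}-\Phi_s\vartheta\,ds\big).
$$
Vectors in $\mathbb R^S$ are extended by zero to $\mathbb R^p$. If $S\supset N_i$, then (3.2) gives
$$
dR^{i,S}_t(\vartheta)=\Pi_t\,dM^i_t+\{g_t(\theta^i-\vartheta)+q_t\}\,dt.\tag{3.5}
$$

**Lemma 3.5.** *There is a constant $C_1$ of the same form as $C$ such that, for each $S\supset N_i$, w.h.p. $\|g(\theta^i-\tilde\theta^{i,S})\|^2\le C_1nr$.*

The proof is in Section 5.7. Together with Lemma 3.4(3), this bounds the preliminary error only by $C\sqrt r$. To reach $Cr$, we use the fitted residuals from the first half of the window as instruments for the second half. For a configuration at $i$, put
$$
\hat\xi^l=R_{a/2}^{l,S_l}(\tilde\theta^{l,S_l}),\qquad
F(\vartheta)=\sum_{l\in S^+}J_l^\top\Big(\big\{R^{i,S}_a(\vartheta)-R^{i,S}_{a/2}(\vartheta)\big\}\circ\hat\xi^l\Big).
$$
The estimate attached to the configuration solves the convex problem
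$$
\text{minimize }|F(\vartheta)|\quad\text{over }\vartheta\in[-1,1]^S\text{ with }\|\Pi\Phi(\vartheta-\tilde\theta^{i,S})\|^2\le C_1\epsilon^2nr.\tag{3.6}
$$

It remains to choose a configuration. Suppose that estimates $\tau_{\mathbf S}$ are indexed by tuples $\mathbf S$ of candidate parent sets of size at most $2k$. The *selection rule* returns $\tau_{\mathbf S'}$, where $\mathbf S'$ minimizes
$$
\max_{\mathbf S\supset\mathbf S'}|\tau_{\mathbf S}-\tau_{\mathbf S'}|
$$
among tuples of sets of size at most $k$. Comparisons of this kind appear in [18, 19]. For each $S_i$, apply the rule to the tuple $(S_l)_{l\in S_i\setminus\{i\}}$. Then apply it to the resulting estimates, indexed by $S_i$. The output is $\hat\theta^i$. In total, $p^{O(k^2)}$ convex problems are solved.

**Theorem 3.6.** *Assume (A1)–(A3) and (D). Let $x\ge\log p$, and let $r$ satisfy (3.1). There is an estimator $\hat\theta$, which does not use the graph or the nuisance functions, such that*
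$$
P\big[\rho(\hat\theta,\theta)>C_0k^{b_0}\,r\big]\le e^{-x}.
$$
*Here $C_0$ depends only on $(L,\kappa,T)$, and $b_0$ is an absolute constant.*

The estimator is the one constructed above, with $x$ and $r$ enlarged by factors of the form $C$. The proof is in Section 5.1.

**Remark 3.7.** The size $\delta$ need not be known. For $j\ge0$, let $\hat\theta_j$ use $r_j=2^{j+1}\sqrt{x/n}$ and confidence parameter $4^jx$. The theorem applies to all $j\ge j_0$, where $j_0$ is the first index with $r_j/2\ge\delta+\delta^2/(n\epsilon^2)$. The total failure probability is at most $2e^{-x}$. Following Lepski [18], take the first $j$ such that $\rho(\hat\theta_j,\hat\theta_{j'})\le2C_0k^{b_0}r_{j'}$ for all $j'\ge j$. Outside the failure event, this estimator has error at most $3C_0k^{b_0}r_{j_0}$.

## 4. Optimality and graph recovery

The lower bound has two ingredients. The first is that a suitable hidden input makes a mean-reverting process look exactly like a Wiener process. This is a noncanonical representation of Brownian motion, of the type studied in [20].

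**Lemma 4.1.** *Let $\mu\ge0$. Let $G$ be standard normal and $W,W'$ Wiener processes, all independent. Put $u_t=\sqrt\mu\,G+\mu W'_t$. Then the solution of*
$$
d\eta_t=(-\mu\eta_t+u_t)\,dt+dW_t,\qquad\eta_0=0,
$$
*is a standard Wiener process in its own filtration.*

The proof is in Section 5.8.

The nuisance is common to all runs, yet it must supply an independent Gaussian input to each one. Placing a separate bump at each initial value would lose a logarithm, because the largest of $n$ Gaussian variables has order $\sqrt{\log n}$. Truncation is not harmless either, since bounded means can be separated from Gaussian noise [15]. We avoid the loss by using two nuisance terms that share a coordinate.

**Lemma 4.2.** *Let $K=\lceil\sqrt{2n}\rceil\ge64$. There are points $(\mathsf u_m,\mathsf v_m,\mathsf w_m)\in[0,1]^3$, $m\in[n]$, with the following property.*

*Let $z^m_t=a_mG_m+b_mW'^{\,m}_t$, where the standard normal variables $G_m$ and Wiener processes $W'^{\,m}$ are independent, and $a_m^2+b_m^2T\le1$. With probability at least $1-3/K$, there are continuous functions $f,f':[0,T]\times\mathbb R^2\to[-1,1]$, $1$-Lipschitz in space and depending measurably on $z$, such that*
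$$
f(t,w)+f'(t,w')=\frac{z_t^m}{12K}
$$
*for all $t$ and $m$, whenever $w$ and $w'$ are within $1/(4K)$ of $(\mathsf u_m,\mathsf v_m)$ and $(\mathsf u_m,\mathsf w_m)$, respectively, in maximum norm.*

The proof, in Section 5.9, combines the closed paths of Diliberto and Straus [21] with Erdős's deletion method [22].

We now consider homogeneous networks.

**(H)** All features equal one function $\psi$ satisfying (A2), and $\partial_2\psi(z,z)$ does not change sign on $[0,1]$. Either $\mathcal E_i=[p]$ for all $i$, or $\psi(z,z)\equiv0$ and $\mathcal E_i=[p]\setminus\{i\}$ for all $i$.

All models of Example 2.1 satisfy (H). Let $\mathcal P(\gamma)$ be the set of pairs $(\theta,V)$ satisfying (A1) and (A2) with $|\theta^{ij}|\ge\gamma$ for every $j\in N_i$. Recall $r_*$ from (1.1).

**Theorem 4.3.** *Assume (H). Let $k,p\ge6$, $\sigma\equiv1$ and $\delta=\epsilon^\alpha$ with $\alpha>0$. There are $c=c(L,T)>0$ and $\epsilon_0=\epsilon_0(L,T,\alpha)>0$ with the following property. For all $\epsilon\le\epsilon_0$, $n\ge1$ and $0<\gamma\le1\wedge cr_*$, there are deterministic initial values for which*
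$$
\inf_{\hat E}\ \sup_{(\theta,V)\in\mathcal P(\gamma)}P\big[\hat E\ne\operatorname{supp}\theta\big]\ge\frac13,
\qquad
\inf_{\hat\theta}\ \sup_{(\theta,V)\in\mathcal P(\gamma)}P\big[\rho(\hat\theta,\theta)\ge\gamma/2\big]\ge\frac13 .
$$
*The infima include randomized estimators.*

The proof is in Section 5.2. On $\mathcal P(\gamma)$, thresholding $|\hat\theta^{ij}|$ at $\gamma/2$ recovers the graph whenever $\rho(\hat\theta,\theta)<\gamma/2$. Theorem 4.3 and Theorem 3.6 with $x=\log p$ therefore give the following answer to our question.

**Corollary 4.4.** *In the setting of Theorem 4.3, fix $k$ and suppose that (D) holds for all initial values. Require error probability below $1/3$ uniformly over the initial values, the graph, the coefficients and the nuisance.*

1. *(Estimation) The minimax error has exact order $1\wedge r_*$.*
2. *(Graph recovery) For $C\epsilon^\alpha\le\gamma\le1$, the number of measurements needed on $\mathcal P(\gamma)$ has exact order*
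$$
\frac{\epsilon^{-2(1-\alpha)}}{\gamma}+\frac{\log p}{\gamma^2}.
$$
*For $\gamma\le c\epsilon^\alpha$, no number of measurements suffices.*

**Remark 4.5.** For the logarithmic degrees considered in [1], the upper and lower bounds match up to logarithmic factors. We have not determined the optimal power of $k$. The lower bound concerns the worst initial values. Under (L) fewer runs may suffice, and [1] needs neither a lower bound on the volatility nor differentiable features.

## 5. Proofs

We use two standard bounds for a continuous local martingale $A$ with $A_0=0$. For real-valued $A$,
$$
P\big[|A_a|>\sqrt{2vs},\ \langle A\rangle_a\le v\big]\le2e^{-s}.\tag{5.1}
$$
If $A$ is $\mathbb R^d$-valued and $\langle A\rangle_a\preceq v\,\mathrm{Id}$, then
$$
P\Big[\sup_{t\le a}|A_t|^2>4v(d+s)\Big]\le e^{-s}.\tag{5.2}
$$
To obtain (5.2), integrate $Ee^{w\cdot A_a}\le e^{v|w|^2/2}$ over $w\sim N(0,\mathrm{Id}/(2v))$. This gives $Ee^{|A_a|^2/(4v)}\le2^{d/2}$, and Doob's inequality applies.

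### 5.1 Proof of Theorem 3.6

*Step 1: a valid configuration.* By (3.5) and Lemmas 3.3 and 3.5, w.h.p.
$$
\hat\xi^l=\xi^l+d^l,\qquad |d^l|\le C\sqrt{nr}\qquad(l\in S^+).
$$
By Lemma 3.5, $\theta^i$ is feasible in (3.6). Moreover, every feasible $\vartheta$ satisfies $\|g(\Delta)\|^2\le4C_1nr$, where $\Delta=\theta^i-\vartheta$.

Write $[f]=\int_{a/2}^af_t\,dt$ and $\omega=\int_{a/2}^a\Pi_t\,dM^i_t$. Then
$$
F(\vartheta)-\mathcal T[g(\Delta)]
=\mathcal T[q]+\sum_lJ_l^\top\big([g(\Delta)+q]\circ d^l\big)+\sum_lJ_l^\top(\omega\circ\hat\xi^l).\tag{5.3}
$$
We show that each of the three terms on the right is at most $Cnr$ w.h.p., uniformly over feasible $\vartheta$.

The vector $[\bar q]$ is $\mathcal G_0$-measurable. Lemma 3.4(1), applied to its span, and Lemma 3.3 give
$$
|\mathcal T[q]|\le C\sqrt{nr}\,\|\bar q\|+C\sqrt n\,\|q-\bar q\|\le Cnr .
$$

The entries of $J_l$ are bounded by $L$. By Cauchy–Schwarz, the second term is at most
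$$
C(\|g(\Delta)\|+\|q\|)\max_l|d^l|\le Cnr.
$$

For the third term we work under $P$ and $\mathbb F$. Let $D$ be the diagonal matrix formed from one column of $J_l$. The vectors $DR^{l,S_l}_{a/2}(\vartheta')$, $\vartheta'\in\mathbb R^{S_l}$, span an $\mathcal F_{a/2}$-measurable space of dimension at most $2k+1$. This space contains $D\hat\xi^l$. By (5.2), the projection of $\omega$ onto it has norm at most $C\sqrt x$ w.h.p. Hence
$$
|\omega\cdot D\hat\xi^l|\le C\sqrt{nx}\le Cnr.
$$
Summing over $l$ and over the columns gives the claim.

Taking $\vartheta=\theta^i$ in (5.3) gives $|F(\theta^i)|\le Cnr$. For any feasible $\vartheta$, Lemma 3.4(2) gives
$$
|F(\vartheta)|\ge C^{-1}n|\Delta|-Cnr .
$$
The minimizer in (3.6) is therefore within $Cr$ of $\theta^i$ w.h.p.

*Step 2: all configurations.* There are at most $p^{13k^2}$ configurations in total. Run the construction with $(C_2x,\sqrt{C_2}\,r)$ in place of $(x,r)$, which preserves (3.1). Since $x\ge\log p$, we can choose $C_2$ of the form $C$ so that
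$$
Cp^{13k^2}e^{-C_2x}\le e^{-x}.
$$
With probability at least $1-e^{-x}$, all valid configurations then have error at most $Cr$. If $\sqrt{C_2}\,r>a$, take $\hat\theta=0$ instead. Its error is at most $\sqrt k\le Cr$.

*Step 3: selection.* Suppose that $|\tau_{\mathbf S}-\tau|\le s$ for every $\mathbf S$ containing the tuple $\mathbf N$ of true parent sets. The selection criterion is at most $2s$ at $\mathbf N$, and hence at its minimizer $\mathbf S'$. Thus
$$
|\tau_{\mathbf S'}-\tau|\le|\tau_{\mathbf S'}-\tau_{\mathbf S'\cup\mathbf N}|+|\tau_{\mathbf S'\cup\mathbf N}-\tau|\le3s .
$$
The first application of the rule therefore has error at most $3Cr$ for each $S_i\supset N_i$. The second has error at most $9Cr$. ∎

### 5.2 Proof of Theorem 4.3

In this proof, constants depend only on $(L,T)$. By thresholding, it suffices to prove the first inequality. Replacing $(\psi,\theta)$ by $(-\psi,-\theta)$ if necessary, assume $\partial_2\psi(z,z)\ge0$ on $[0,1]$.

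Put $\psi^\circ(z,z')=\psi(z,z')-\psi(z,z)$. A drift term $\gamma\psi^\circ(z_i,z_j)$ is obtained from $\theta^{ij}=\gamma$ and $\theta^{ii}=-\gamma$. The loop is omitted if $\psi(z,z)\equiv0$. For $c\le1/3$, one of the following three cases occurs.

**Case 1: $\gamma\le\delta$.** The model with the single edge $\theta^{12}=\gamma$ and $V^{12}=-(\gamma/\delta)\psi$ has zero drift. So does the empty graph, and the two laws coincide.

**Case 2: $\gamma\le3c\sqrt{\log p/n}$.** Start all nodes at $0$. For $j\ge2$, let $P_j$ be the law under which node $1$ has drift $\gamma\psi^\circ(z_1,z_j)$ and all other drifts vanish. We have $|\psi^\circ(z,z')|\le L|z-z'|$. By Girsanov's formula and Gronwall's inequality, the Kullback–Leibler divergence of $P_j$ from the driftless law is at most $Cn\gamma^2$. Fano's inequality bounds the error probability from below by
$$
1-\frac{Cn\gamma^2+\log2}{\log(p-1)},
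$$
which is at least $1/3$ for small $c$.

**Case 3: $\gamma\le3c\,\delta^2/(n\epsilon^2)$, and Cases 1 and 2 fail.** Then $\gamma>\delta$. Also $\alpha<1$, since otherwise $\delta^2/(n\epsilon^2)\le1/n$ and Case 2 would hold. Extra runs can only help the estimator, so we may increase $n$ to $\lfloor3c\delta^2/(\gamma\epsilon^2)\rfloor$. Then $n\to\infty$ as $\epsilon\to0$, uniformly in $\gamma$, and
$$
n\gamma\epsilon^2/\delta^2\le3c,\qquad n\epsilon^2\le\delta.\tag{5.4}
$$

*The two networks.* Using the points of Lemma 4.2, start run $m$ at
$$
(\mathsf u_m,\mathsf u_m,\mathsf v_m,\mathsf w_m,\mathsf v_m,\mathsf w_m,0,\dots,0).
$$
Only nodes $1$ and $2$ have parents. For $\gamma'\in\{0,\gamma\}$, the parametric drift of node $i\in\{1,2\}$ is
$$
\gamma'\psi^\circ(z_i,z_{3-i})+\psi(z_i,z_3)-\psi(z_i,z_5)+\psi(z_i,z_4)-\psi(z_i,z_6).\tag{5.5}
$$
It vanishes at every initial point. The two graphs are different and have in-degree at most $6$. All their nonzero coefficients have modulus at least $\gamma$.

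*The nuisance.* Put $\mu_m=2\gamma'\partial_2\psi(\mathsf u_m,\mathsf u_m)$, and draw independent inputs $u^m_t=\sqrt{\mu_m}\,G_m+\mu_mW'^{\,m}_t$. For $\gamma'=0$ the inputs vanish, and we take $V=0$.

For $\gamma'=\gamma$, apply Lemma 4.2 to $z^m=12K\epsilon u^m/(\sqrt2\,\delta)$. By (5.4),
$$
\operatorname{Var}(z_T^m)\le Cn\gamma\epsilon^2/\delta^2\le1
$$
for small $c$. Set
$$
V^{13}=-V^{23}=f,\qquad V^{14}=-V^{24}=f',
$$
and let all other nuisance functions vanish. On the exceptional event of the lemma, set $V=0$. This defines a prior on $\mathcal P(\gamma)$.

Let $P_{\gamma'}$ be the law of the data, averaged over the inputs. Let $P^{\rm in}_{\gamma'}$ be the averaged law when the nuisance drifts of nodes $1$ and $2$ in run $m$ are replaced by $\epsilon u^m_t/\sqrt2$ and $-\epsilon u^m_t/\sqrt2$. Off the exceptional event, the two systems coincide until one of the first six nodes of some run moves by $1/(4K)$. Let $\mathcal X$ be the event that this happens by time $T$. Then
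$$
d_{\rm TV}(P_{\gamma'},P^{\rm in}_{\gamma'})\le3/K+P^{\rm in}_{\gamma'}(\mathcal X).\tag{5.6}
$$

*Linearization.* Obtain $P^{\rm lin}_{\gamma'}$ from $P^{\rm in}_{\gamma'}$ by linearizing (5.5) at the initial point of each run. Write $\eta^m$ for the first six coordinates of $(X^m-X_0^m)/\epsilon$. Under $P^{\rm lin}_{\gamma'}$, Gronwall's inequality shows that $\sup_t|\eta^m_t|$ has Gaussian tails, uniformly in $m$ and $\epsilon$.

The Taylor remainder of (5.5) is at most $C\epsilon^2|\eta^m_t|^2$. Girsanov's formula given the inputs, convexity of the divergence, and (5.4) yield
$$
\mathrm{KL}(P^{\rm lin}_{\gamma'}\,\|\,P^{\rm in}_{\gamma'})\le Cn\epsilon^2\le C\delta .
$$
Since $K^2\epsilon^2\le C\delta$ and $n\le\epsilon^{-2}$, we also have
$$
P^{\rm lin}_{\gamma'}(\mathcal X)\le Cn\,e^{-1/(C\delta)}\to0 .
$$
By Pinsker's inequality and (5.6), $d_{\rm TV}(P_{\gamma'},P^{\rm lin}_{\gamma'})\to0$.

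*Equality of the linearized laws.* In the linearized system, the terms from nodes $3,\dots,6$ are the same in the equations for nodes $1$ and $2$, and they involve neither $\eta^{m,1}$ nor $\eta^{m,2}$. Hence $\eta^{m,-}=(\eta^{m,1}-\eta^{m,2})/\sqrt2$ solves
$$
d\eta^{m,-}_t=(-\mu_m\eta^{m,-}_t+u^m_t)\,dt+d(W^{m,1}_t-W^{m,2}_t)/\sqrt2 .
$$
By Lemma 4.1, it is a Wiener process for both values of $\gamma'$.

The sum $\eta^{m,1}+\eta^{m,2}$ and the remaining coordinates do not depend on $\gamma'$. They are functions of $W^{m,1}+W^{m,2}$ and $W^{m,l}$, $l\ge3$, so they are independent of $\eta^{m,-}$. Different runs are independent. Thus $P^{\rm lin}_0=P^{\rm lin}_\gamma$, and $d_{\rm TV}(P_0,P_\gamma)\to0$. Every estimator of the graph has maximal error probability at least $\frac12-o(1)$. ∎

### 5.3 Proof of Lemma 3.1

We have $|b^i(t,z)|\le6Lk$ when $\max_l|z_l|\le2$. This gives the claim about $\bar X$.

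Put $H=\int\sigma\,dW$. Apply (5.2) with $s=2x\le2n$, and take a union bound over $i$. W.h.p., the vectors $H^i_t$, $U^i_t$ and $\int_0^t(\sigma^2/\chi)\,dB^i$ have norm at most $C\sqrt{an}$ for all $i$ and $t\le a$. By (A1) and (A2),
$$
|b^i(t,X_t)-b^i(t,\bar X_t)|\le4Lk\,\epsilon\max_l|\zeta^l_t|.\tag{5.7}
$$
Since $4Lka\le1/2$, it follows that, pathwise,
$$
\max_i\sup_{t\le a}|\zeta^i_t|\le2\max_i\sup_{t\le a}|H^i_t|.\tag{5.8}
$$
On the event above, therefore, $|\zeta^i_t|\le C\sqrt{an}$ and $|\zeta_t^i-H_t^i|\le Ca\sqrt{an}$. Also $H-M=\lambda\int(\sigma^2/\chi)\,dB$ with $\lambda\le\sqrt a$, which bounds $\zeta-M$. The bound on $Y-\bar X$ follows from (3.2), (5.7) and $\epsilon\le h$.

The function $\varphi$ is $2$-Lipschitz, and
$$
\varphi(z)\le2a^{1/4}|z|+2(|z|-a^{1/4})_+ .
$$
It remains to control the last term at $H^i_t$. Consider the convex function
$$
\Psi(z)=\exp\Big\{\frac1{8a}\sum_m(|z_m|-a^{1/4})_+^2\Big\},
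$$
and let $G$ be a standard Gaussian vector in $\mathbb R^n$. The function $\Psi_t(z)=E\Psi(z+\sqrt{a-t}\,G)$ is convex in $z$ and solves the backward heat equation. Since $\sigma^2\le1$, Itô's formula shows that $\Psi_t(H_t^i)$ is a nonnegative supermartingale. This is Hajek's comparison argument [23]. Hence
$$
E\Psi(H^i_a)\le E\Psi(\sqrt a\,G)\le\big(1+E[e^{G_1^2/8};\,|G_1|>a^{-1/4}]\big)^n\le e^{2n\sqrt a},
$$
where the last step uses $E[G_1^2e^{G_1^2/8}]\le2$.

Apply Doob's inequality to the submartingale $\Psi(H^i_t)$, and take a union bound over $i$. W.h.p.,
$$
\sup_{t\le a}\sum_m(|H_t^{m,i}|-a^{1/4})_+^2\le16a(n\sqrt a+x)\le32a^{3/2}n
$$
for all $i$. This gives the bound on $\varphi(\zeta^i_t)$. ∎

### 5.4 Proof of Lemma 3.2

For $l\in I$, put $\beta^l_t=\{b^l(t,X_t)-b^l(t,\bar X_t)\}/h$, so that
$$
\tilde Y^l:=(Y^l-\bar X^l)/h=U^l+\int\beta^l\,dt .
$$
By (5.7) and (5.8),
$$
\|\beta\|^2\le Ca\lambda^2\max_i\sup_{t\le a}|H^i_t|^2.
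$$
For $a\le1/C$, Novikov's condition follows from (5.2). On $\Omega_0$, (5.7) gives $\|\beta\|^2\le C_3nr$, where $C_3\ge1$ has the form $C$. Define
$$
\frac{dQ}{dP}=\exp\Big(-\int_0^a\beta\cdot dU-\frac12\|\beta\|^2\Big).
$$
Under $Q$, the pair $(\tilde Y,Z)$ is an $\mathbb F$-Wiener process.

Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the whole path of $\tilde Y$ on $[0,a]$. Under $Q$, the increments of $Z$ after time $t$ are independent of $\mathcal G_t$. Thus $Z$ is a $(Q,\mathbb G)$-Wiener process. Since $\bar X$ is $\mathcal F_0$-measurable, statements 1 and 2 follow. Stochastic integrals of $\mathbb F$-adapted processes against $M$ are unchanged.

For statement 3, write $dP/dQ=\mathcal L\,e^{\|\beta\|^2}$, where
$$
\mathcal L=\exp\Big(\int_0^a\beta\cdot dU-\frac12\|\beta\|^2\Big),\qquad E_P\mathcal L\le1.
$$
Splitting according to whether $\mathcal L>e^x$ gives
$$
P(A\cap\Omega_0)\le e^{-x}+e^{x+C_3nr}Q(A\cap\Omega_0).
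$$
Take $y=2x+C_3nr$. Then $y\le Cnr$, and $y\ge nr\ge x/a\ge k$. ∎

### 5.5 Proof of Lemma 3.3

The first bound follows from the Lipschitz property of the features and Lemma 3.1.

Expand $\psi^{ij}(X^{m,i}_t,X^{m,j}_t)$ to first order at $(\bar X^{m,i}_t,\bar X^{m,j}_t)$. By (A2) and $\epsilon\le1$, the remainder is at most
$$
C\epsilon\{\varphi(\zeta_t^{m,i})+\varphi(\zeta_t^{m,j})\}.
$$
Evaluating the gradient at $X_0^m$ instead of $\bar X_t^m$ changes it by at most $Ca$. Replacing $\zeta$ by $M$ in the linear term and using Lemma 3.1 gives (3.4).

Now let $S\supset N_i$. The vector $\sum_{j\in N_i}V^{ij}(t,\pi(Y^i_t),\pi(Y^j_t))$ lies in $\ker\Pi_t$. All coordinates of $\bar X_t$ lie in $[-1,2]$, so on $\Omega_0$
$$
|X^l_t-\pi(Y_t^l)|\le|X^l_t-\bar X^l_t|+h\sqrt n+2|Y^l_t-\bar X^l_t|\le Ch\sqrt n .
$$
Therefore $|\Pi_tv_t|\le Ch\sqrt n$. By the choice of $h$ and (3.1),
$$
\|q\|^2\le Cn\,\frac{a\delta^2h^2}{\epsilon^2}\le Cn\Big(\frac{\delta^2}{n\epsilon^2}+\frac{\delta^2}r\Big)\le Cnr .
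$$
Finally, $|v_t-\bar v_t|\le C\epsilon\sqrt n$ on $\Omega_0$. Hence $\|q-\bar q\|\le C\delta\sqrt n\le Cr\sqrt n$, which also gives the bound on $\|\bar q\|$. ∎

### 5.6 Proof of Lemma 3.4

In this proof, the constants do not depend on $a$. We apply (5.1) and (5.2) under $(Q,\mathbb G)$ with $s=y$, and transfer the conclusions to $P$ by Lemma 3.2. Recall that $k\le y\le Cnr\le Cna$. All the projections involved are $\mathcal G_0$-measurable at all times.

Let $D$ be the diagonal matrix formed from column $j$ of $J_l$. Apply (5.2) to $\xi^l$, and to the coordinates of $D\xi^l$ along an orthonormal basis of $E$. This gives $|\xi^l|\le C\sqrt{an}$ and
$$
|\mathcal Tz|\le C\sqrt{an}\,|z|\quad(z\in\mathbb R^n),\qquad|\mathcal Tz|\le C\sqrt{ay}\,|z|\quad(z\in E).\tag{5.9}
$$
Statement 1 follows.

For statement 2, we treat the three terms of (3.4) separately. As before, $[f]=\int_{a/2}^af_t\,dt$.

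*The noiseless term and the remainder.* The vectors $[\bar g(\Delta)]$ form a $\mathcal G_0$-measurable space of dimension at most $2k$. By (5.9) for this space and Lemma 3.3,
$$
|\mathcal T[\bar g(\Delta)]|\le Ca\sqrt y\,\|\bar g(\Delta)\|\le Ca\sqrt y\,\|g(\Delta)\|+Ca^{5/2}n|\Delta|,
$$
$$
|\mathcal T[e(\Delta)]|\le Ca^{9/4}n|\Delta| .
$$

*The transmitted noise.* The middle term of (3.4) contributes $\Gamma\Delta$ to $\mathcal T[g(\Delta)]$, for a matrix $\Gamma$ that we now compute. Let $D'$ be the diagonal matrix formed from column $j'$ of $J_{l'}$, and put
$$
\Lambda_s=\int_{s\vee(a/2)}^a\Pi_t\,dt,\qquad A_t=\int_0^t\Lambda_sD'\,dM_s^{l'},\qquad A'_t=D\int_0^{t\wedge(a/2)}\Pi^{l,S_l}_s\,dM^l_s .
$$
Integration by parts gives $[\Pi D'M^{l'}]=A_a$. Thus $\Gamma_{jj'}$ is the sum of $A_a\cdot A'_a$ over $l,l'\in S^+$.

Both $A$ and $A'$ are $(Q,\mathbb G)$-martingales, because $\Lambda$ is $\mathcal G_0$-measurable. The operator norm of $\Lambda_s$ is at most $a/2$. By (5.2),
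$$
\sup_t|A_t|\le Ca\sqrt{an},\qquad \sup_t|A'_t|\le C\sqrt{an}.
$$
On this event, the martingale $\int A\cdot dA'+\int A'\cdot dA$ has bracket at most $Ca^4n$. By (5.1), its terminal value has modulus at most $Ca^2\sqrt{ny}\le Ca^{5/2}n$.

The remaining term in Itô's product formula is
$$
1_{\{l=l'\}}\int_0^{a/2}\operatorname{tr}\big(\Lambda_sD'\Sigma^l_s\Pi_s^{l,S_l}D\big)\,ds,
$$
where $\Sigma^l_s$ is the diagonal matrix of bracket densities of $M^l$. By (3.3), replacing the projections by the identity, including those inside $\Lambda_s$, changes this term by at most $Ca^3n$. Hence $\Gamma$ is within $Ca^{5/2}n$, in operator norm, of
$$
\Gamma_0=\frac a2\int_0^{a/2}\sum_lJ_l^\top\Sigma_s^lJ_l\,ds\ \succeq\ \frac{\kappa a^2}4\sum_lJ_l^\top J_l .
$$

For $l\in S\setminus\{i\}$, only column $l$ of $J_l$ is nonzero, so (D) gives $|J_l\Delta|\ge\sqrt{\kappa n}\,|\Delta_l|$. If $i\in S$, then also
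$$
|J_i\Delta|\ge\sqrt{\kappa n}\,|\Delta_i|-L\sqrt n\sum_{j\ne i}|\Delta_j| .
$$
These inequalities imply $\sum_lJ_l^\top J_l\succeq C^{-1}n\,\mathrm{Id}$.

*Conclusion.* Combining the three terms,
$$
|\mathcal T[g(\Delta)]|\ge a^2n\,(C^{-1}-Ca^{1/4})\,|\Delta|-Ca\sqrt y\,\|g(\Delta)\| .
$$
Choose $a=1/C'$, with $C'$ of the form $C$ and large enough that the earlier restrictions hold and $Ca^{1/4}\le C^{-1}/2$. This proves statement 2. By (5.9), the left side is at most $C\sqrt n\,\|g(\Delta)\|$. Since $y\le Cn$, statement 3 follows. ∎

### 5.7 Proof of Lemma 3.5

Complete $S$ to any configuration at $i$. Put $\Delta=\theta^i-\tilde\theta^{i,S}$, $g=g(\Delta)$ and $\bar g=\bar g(\Delta)$. Stochastic integrals below are defined by linearity in $\Delta$. Comparing the criterion at $\tilde\theta^{i,S}$ and at $\theta^i$ gives
$$
\|g\|^2\le2\|g\|\,\|q\|+2\Big|\int_0^ag_t\cdot dM^i_t\Big| .\tag{5.10}
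$$
By Lemmas 3.3 and 3.4(3), w.h.p. $\sqrt n\,|\Delta|+\|\bar g\|\le C\|g\|$.

The functions $\bar g(\Delta')$, $\Delta'\in\mathbb R^S$, form a $\mathcal G_0$-measurable subspace of $L^2([0,a];\mathbb R^n)$ of dimension at most $2k$. The integrals of an orthonormal basis against $M^i$ have bracket matrix at most $2\,\mathrm{Id}$. By (5.2) under $Q$ and Lemma 3.2, w.h.p.
$$
\Big|\int_0^a\bar g_t\cdot dM^i_t\Big|\le C\sqrt y\,\|\bar g\|\le C\sqrt{nr}\,\|g\| .
$$

For each coordinate vector $\Delta'$, the integral of $g(\Delta')-\bar g(\Delta')$ against $M^i$ has bracket at most $Cn$ on $\Omega_0$. By (5.1) under $P$, w.h.p.
$$
\Big|\int_0^a(g_t-\bar g_t)\cdot dM^i_t\Big|\le C\sqrt{nx}\,|\Delta|\le C\sqrt{nr}\,\|g\| .
$$
Inserting these bounds and $\|q\|\le C\sqrt{nr}$ into (5.10) gives $\|g\|\le C\sqrt{nr}$. ∎

### 5.8 Proof of Lemma 4.1

The case $\mu=0$ is immediate. For $\mu>0$, put $\nu_t=-\mu\eta_t+u_t$. Then $\eta_t=W_t+\int_0^t\nu_s\,ds$ and
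$$
d\nu_t=-\mu\nu_t\,dt+\mu\,(dW'_t-dW_t),\qquad\nu_0=\sqrt\mu\,G .
$$
Consequently,
$$
E[\nu_t\nu_s]=\mu e^{-\mu|t-s|},\qquad E[\nu_tW_s]=-\int_0^{s\wedge t}\mu e^{-\mu(t-v)}dv .
$$
It follows that
$$
E[\eta_t\eta_s]=t\wedge s+\int_0^t\!\!\int_0^s\mu e^{-\mu|v-v'|}\big(1-1_{\{v'<v\}}-1_{\{v<v'\}}\big)\,dv'dv=t\wedge s .
$$
The process $\eta$ is continuous, centered and Gaussian, which proves the claim. ∎

### 5.9 Proof of Lemma 4.2

Distances in this proof are in the maximum norm.

*Step 1: the points.* Define a bijection of $[K]^2$ by $\tau(j,l)=(j,\tau_j(l))$, where $\tau_1,\dots,\tau_K$ are independent uniform permutations of $[K]$. An *alternating cycle* is a sequence of distinct points $y_1,\dots,y_{2\ell}\in[K]^2$, with $\ell\ge1$. Its *steps* are
$$
y_2-y_1,\quad\tau(y_3)-\tau(y_2),\quad y_4-y_3,\quad\dots,\quad\tau(y_1)-\tau(y_{2\ell}).
$$
Its *length* $D\ge2\ell$ is the sum of the norms of its steps.

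There are $8d$ integer vectors of norm $d$, and $\sum_{d\ge1}8d\,10^{-d}<1$. By induction, there are at most $10^D$ sequences of nonzero steps of total length $D$. Given $\tau$, a cycle is determined by its first point and its steps.

Put $D_0=\frac12\log_{10}K$. Fix a first point and a step sequence of total length at most $D_0$. Following the steps reveals the pairs $(y_s,\tau(y_s))$ for $s<2\ell$ and determines $y_{2\ell}$. If this is a new point of $[K]^2$, then $\tau(y_{2\ell})$ is conditionally uniform on at least $K-2\ell\ge K/2$ values. The last step therefore has its prescribed value with probability at most $2/K$.

The expected number of cycles of length at most $D_0$ is thus at most
$$
K^2\cdot2\sqrt K\cdot\frac2K=4K^{3/2}\le\frac{K^2}2 .
$$
Fix a $\tau$ with at most $K^2/2$ such cycles, and delete one point from each. Keep $n$ of the remaining points, now labelled $y_1,\dots,y_n$. Since $\tau$ preserves the first coordinate, we may set
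$$
(\mathsf u_m,\mathsf v_m)=y_m/K,\qquad(\mathsf u_m,\mathsf w_m)=\tau(y_m)/K .
$$
Every alternating cycle among the retained points has length greater than $D_0$.

*Step 2: sums along cycles.* Consider a cycle $y_{m_1},\dots,y_{m_{2\ell}}$ of length $D$. The process $\sum_s(-1)^sz^{m_s}_t$ is distributed as a Wiener process evaluated at deterministic times not exceeding $D$. Hence
$$
\sup_{t\le T}\Big|\sum_{s=1}^{2\ell}(-1)^sz_t^{m_s}\Big|\le6D\tag{5.11}
$$
fails with probability at most $2e^{-18D}$. The probability that (5.11) fails for some cycle is at most
$$
\sum_{D>D_0}2n\,10^De^{-18D}\le4nK^{-3}\le2/K .
$$
Also $\sup_t|z^1_t|\le6K$ with probability at least $1-1/K$. Assume from now on that all these bounds hold.

*Step 3: interpolation.* Form a weighted directed graph on the disjoint union of $\{y_m\}$ and $\{\tau(y_m)\}$. Within each part, join every ordered pair of points by an arc whose weight is six times their distance. Add an arc $\tau(y_m)\to y_m$ of weight $z^m_t$, and the reverse arc of weight $-z^m_t$.

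No simple directed cycle has negative weight. This is clear for cycles within one part, and for the two-cycles $\tau(y_m)\to y_m\to\tau(y_m)$. Any other simple cycle crosses between the parts at distinct indices $m_1,\dots,m_{2\ell}$. By the triangle inequality, its weight is at least
$$
6D-\Big|\sum_s(-1)^sz_t^{m_s}\Big|,
$$
where $D$ is the length of the corresponding alternating cycle. This is nonnegative by (5.11).

Let $F_t$ be the shortest-path distance from $\tau(y_1)$. It is a continuous function of $z_t$. It is $6$-Lipschitz on each part, and
$$
F_t(y_m)-F_t(\tau(y_m))=z_t^m,\qquad|F_t|\le12K .
$$

Set $f(t,\cdot)=F_t(y_m)/(12K)$ on the square of radius $1/(4K)$ about $y_m/K$. Set $f'(t,\cdot)=-F_t(\tau(y_m))/(12K)$ on the square of the same radius about $\tau(y_m)/K$. Squares whose centers are $d/K$ apart are at distance at least $d/(2K)$, so both functions are $1$-Lipschitz on their domains.

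Extend $f$ to $\mathbb R^2$ by McShane's formula $w\mapsto\inf_{w_0}\{f(t,w_0)+|w-w_0|_\infty\}$, and extend $f'$ in the same way. Truncate both to $[-1,1]$. These operations preserve the values on the squares, the Lipschitz constant and the continuous dependence on $z_t$. ∎
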